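# Exact convergence conditions for online TD(λ) in discrete-time Markov jump linear systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines when the online TD(λ) method of Beirigo, Todorov and Barreto correctly evaluates a fixed mean square stabilizing controller of a Markov jump linear system. Their theorem requires $\lambda^2r_\sigma(\mathcal H)<1$ for a fourth-moment operator $\mathcal H$, square summable stepsizes, and episode lengths with exponential tails. We allow any $\lambda\in[0,1]$ and any adaptively chosen episodes that visit each mode with probability bounded below. The estimates then converge in probability for all deterministic, vanishing, nonsummable stepsizes. Suppose also that the stage costs are positive definite and that some power of the stepsizes is summable. Then, up to a null set, the estimates converge on *exactly* those sample paths where the stepsize times the total trace weight of the episode tends to zero. For such costs, and independent episodes that survive each step with probability $\beta$, almost sure convergence holds for all square summable stepsizes *if and only if* $\beta\lambda^2\mathcal H$ is power bounded. In that setting, with nondegenerate noise, we also find the exact error exponent for stepsizes $ct^{-a}$ (with $c$ large if $a=1$). Throughout, the matrix product attached to a mode starts at the first visit to that mode. An example shows that the method can diverge otherwise.**

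***Index Terms*— Markov jump linear systems, reinforcement learning, stochastic approximation, heavy tails.**

## I. Introduction

A plant that is subject to faults may spend some time in unstable configurations and still be stable on average. Long stays in those configurations are rare but costly. A method that learns from sampled trajectories has to absorb their effect.

Markov jump linear systems (MJLS) are a standard model for such plants, and their quadratic control is well understood when the transition probabilities are given [1]. Otherwise, one may design for *partially known* probabilities [2], *identify* the model [3], or use *policy gradients* [4]. Here we consider *temporal differences*, which Costa and Aya [5] brought to MJLS in an offline form.

The closest work is that of Beirigo, Todorov and Barreto [6], whose algorithm updates its estimate after every transition. Their Theorem 1 asserts almost sure convergence under three hypotheses: the condition $\lambda^2r_\sigma(\mathcal H)<1$ of [5], square summable stepsizes, and exponential tails for the episode lengths. They remark that larger values of $\lambda$ might also work. A recent variant [7] speeds up online learning by transfer from similar systems.

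The general theory of stochastic approximation goes beyond finite variance. Nguyen et al. [8] prove convergence for martingale noise with a $p$-th moment and nonincreasing, $p$-summable stepsizes, and show by a worst-case example that the exponent is sharp. Kouritzin and Sadeghi [9] obtain rates under heavy tails for linear recursions with positive semidefinite coefficients. These results do not cover the online algorithm, whose increment over one episode may have no finite moment of any positive order (Section IV). Necessary and sufficient conditions are also known for abstract recursions [10], but they involve weighted sums of the noise, which the learner does not observe.

We improve the theorem of [6] in three ways, under the assumptions stated in Section III.

- All three hypotheses can be dropped for convergence in probability, provided the stepsizes vanish. For positive definite costs and stepsizes with a summable power, pathwise convergence is decided by one observable scalar sequence, even when the episodes depend on the past of the algorithm (Theorem 1).
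- For square summable stepsizes, power boundedness can replace the spectral condition. For geometric episodes and positive definite costs, it is also necessary (Theorem 2).
- In the latter setting, we determine which polynomial stepsizes give convergence and, for nondegenerate noise, the exponent of the error (Theorem 3).

Several of our tools are borrowed. The weighted-norm contraction and the comparison of online with offline updates follow [11], and averaging over blocks of stepsizes follows [12]. The moment index $\kappa_\beta$ is of the kind introduced by Kesten [13]. We also use the stopping argument of Hoffmann-Jørgensen [14], the Garsia–Neveu argument for increasing processes [15], and a drift argument in the spirit of [16].

Section II fixes the notation, and Section III states the algorithm and the results. Sections IV and V contain examples, and Section VI concludes. The proofs are in the Appendix.

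## II. Preliminaries

Let $\{\theta^k\}$ be a homogeneous Markov chain on $\mathcal S=\{1,\dots,N\}$ with transition matrix $P=[p_{ij}]$, not necessarily irreducible. We write $\mathbb P_i$ and $\mathbb E_i$ when $\theta^0=i$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $r_\sigma$ the spectral radius. For an $N$-sequence $Z=(Z_1,\dots,Z_N)$ of symmetric matrices, put $\|Z\|=\max_i\|Z_i\|$ and $\mathcal E_i(Z)=\sum_jp_{ij}Z_j$. Inequalities between such sequences are componentwise, in the semidefinite order.

The plant is
$$x^{k+1}=A_{\theta^k}x^k+B_{\theta^k}u^k,\qquad z^k=C_{\theta^k}x^k+D_{\theta^k}u^k,\tag{1}$$
with $C_i'D_i=0$ and $D_i'D_i>0$.

### A. Jump linear quadratic optimal control

Fix a feedback $u^k=F_{\theta^k}x^k$, and set $\mathbf A_i=A_i+B_iF_i$ and $\mathbf G_i=(C_i+D_iF_i)'(C_i+D_iF_i)$. Note that $\mathbf G_i>0$ whenever $C_i'C_i>0$.

*Definition 1 (mean square stability):* The closed loop is *mean square stable* (MSS) if $\mathbb E\|x^k\|^2\to0$ for all $x^0$ and $\theta^0$. ▽

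*Lemma 1:* If the closed loop is MSS, the equations
$$X_i=\mathbf A_i'\mathcal E_i(X)\mathbf A_i+\mathbf G_i,\qquad i\in\mathcal S,\tag{2}$$
have a unique solution. It satisfies $X\ge0$ and $\sum_k\mathbb E\|z^k\|^2=x^{0\prime}X_{\theta^0}x^0$.

*Proof:* See [1, Chapters 3 and 4]. ■

Policy iteration replaces $F_i$ by $-(B_i'Y_iB_i+D_i'D_i)^{-1}B_i'Y_iA_i$ with $Y=\mathcal E(X)$. The task of TD(λ) is to estimate $\mathcal E(X)$ without knowing $P$.

### B. Moments of the closed-loop products

The operator used in [5], [6] is
$$\mathcal H_j(Q)=\sum_ip_{ij}(\mathbf A_i\otimes\mathbf A_i)Q_i(\mathbf A_i\otimes\mathbf A_i)'.\tag{3}$$
An operator $\mathcal T$ is *power bounded* if $\sup_k\|\mathcal T^k\|<\infty$. Equivalently, $r_\sigma(\mathcal T)\le1$ and all eigenvalues of modulus one are semisimple.

Let $\Phi_0=I$, $\Phi_k=\mathbf A_{\theta^k}\cdots\mathbf A_{\theta^1}$, and $m_k(p)=\max_i\mathbb E_i\|\Phi_k\|^{2p}$. This sequence is submultiplicative in $k$, so $\varrho(p)=\lim_km_k(p)^{1/k}$ exists. Under MSS, conditioning on $\theta^1$ gives $m_k(1)\to0$, hence $\varrho(1)<1$. We may therefore define
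$$V_i=\sum_{k\ge0}\mathbb E_i[\Phi_k'\Phi_k],\qquad\text{so that}\quad V_i=I+\sum_jp_{ij}\mathbf A_j'V_j\mathbf A_j.\tag{4}$$

For $\lambda\in[0,1]$ and $\beta\in(0,1]$, let
$$\kappa_\beta=\sup\{p\ge1:\ \beta\lambda^p\varrho(p)<1\},\tag{5}$$
which may be infinite. Let $\zeta$ be independent of the chain, with $\mathbb P(\zeta>k)=\beta^k$, so that $\zeta=\infty$ when $\beta=1$. With $0^0=1$, put
$$w_k=\lambda^k\|\Phi_k\|^2\mathbf 1\{k<\zeta\},\qquad W=\sum_{k\ge0}w_k,\qquad\Psi_\beta(x)=\max_i\mathbb P_i(W>x).\tag{6}$$

*Lemma 2:* Suppose the closed loop is MSS.

(a) We have $\kappa_\beta>1$. For $p\ge1$, $\max_i\mathbb E_iW^p<\infty$ if and only if $p<\kappa_\beta$.

(b) We have $\varrho(2)=r_\sigma(\mathcal H)$, and the following are equivalent:

- (i) $\beta\lambda^2\mathcal H$ is power bounded;
- (ii) $\sup_k\beta^k\lambda^{2k}m_k(2)<\infty$;
- (iii) $\sup_{x>0}x^2\Psi_\beta(x)<\infty$.

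*Proof:* See Appendix A. ■

## III. Problem Statement and Main Result

Data arrive in episodes $t=1,2,\dots$. Let $\mathfrak F_t$ be the information available before episode $t$, and let $\mathfrak F_t\subset\mathfrak F_{t,0}\subset\mathfrak F_{t,1}\subset\dots\subset\mathfrak F_{t+1}$. Relative to $\{\mathfrak F_{t,k}\}_k$, the modes $\{\theta_t^k\}_k$ form a Markov chain with matrix $P$, and the length $N_t\in\{1,2,\dots,\infty\}$ is a stopping time.

Let $k_i^t=\inf\{k:\theta_t^k=i\}$. The *eligibility coefficients* and the associated products are
$$e_i^{t,k}=\begin{cases}\lambda^{k-k_i^t},&k_i^t\le k<N_t,\\0,&\text{otherwise},\end{cases}\qquad\Upsilon_i^{t,k}=\begin{cases}I,&k\le k_i^t,\\ \mathbf A_{\theta_t^k}\Upsilon_i^{t,k-1},&k>k_i^t.\end{cases}\tag{7}$$
The *temporal difference* is
$$\mathcal D_i^{t,k}(Y)=(\Upsilon_i^{t,k})'\big(\mathbf G_{\theta_t^{k+1}}+\mathbf A_{\theta_t^{k+1}}'Y_{\theta_t^{k+1}}\mathbf A_{\theta_t^{k+1}}-Y_{\theta_t^k}\big)\Upsilon_i^{t,k}.\tag{8}$$
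Starting from any fixed symmetric $\bar Y^1$, online TD(λ) computes
$$\bar Y_i^{t,k+1}=\bar Y_i^{t,k}+\gamma_te_i^{t,k}\mathcal D_i^{t,k}(\bar Y^{t,k}),\qquad\bar Y^{t,0}=\bar Y^t,\qquad\bar Y^{t+1}=\lim_k\bar Y^{t,k}.\tag{9}$$
Under MSS the limit exists almost surely (Appendix B). The stepsizes are always deterministic and positive, with
$$\gamma_t\to0,\qquad\sum_t\gamma_t=\infty.\tag{10}$$

In (7), the product for mode $i$ starts together with its eligibility coefficient. Formula (18) of [6], read literally, starts it at time $0$. Section V shows that the convergence theorem fails under that reading, so we take (7) as the intended definition.

*Definition 2 (episodes):* The episodes are *admissible* if, for some $\mu>0$,
$$\mathbb P(k_i^t<N_t\mid\mathfrak F_t)\ge\mu\qquad\text{for all }i,t.\tag{11}$$
They are *$\beta$-episodes* if each is independent of the past, $\theta_t^0$ has a fixed law with full support, and $N_t$ is independent of the chain with $\mathbb P(N_t>k)=\beta^k$. ▽

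Some visiting condition is implicit in [6], since a mode that is never visited is never updated. Admissibility lets the initial modes and the lengths depend on all earlier data and estimates. All $\beta$-episodes are admissible. We write $\alpha=\mu/\|V\|\in(0,1]$.

The central quantity is the *load* of an episode,
$$W_t=\sum_{k\ge0}w^{t,k},\qquad w^{t,k}=\sum_ie_i^{t,k}\|\Upsilon_i^{t,k}\|^2.\tag{12}$$
It is computed without $P$ or $X$, and $W_t\ge w^{t,0}=1$. The strong Markov property at the times $k_i^t$ gives
$$\begin{aligned}&\mathbb P(W_t>x\mid\mathfrak F_t)\le N\Psi_1(x/N)&&\text{in general},\\&\mu\Psi_\beta(x)\le\mathbb P(W_t>x)\le N\Psi_\beta(x/N)&&\text{for }\beta\text{-episodes}.\end{aligned}\tag{13}$$
By Lemma 2(a), under MSS there are therefore $p\in(1,2]$ and a constant $K$ with
$$\mathbb E[W_t^p\mid\mathfrak F_t]\le K\qquad\text{for all }t.\tag{14}$$
Any $p\in(1,2]$ below $\kappa_1$ will do, or below $\kappa_\beta$ for $\beta$-episodes.

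*Theorem 1:* Let the closed loop be MSS, let $\lambda\in[0,1]$, let the episodes be admissible, and assume (10).

(a) $\bar Y^t\to\mathcal E(X)$ in probability.

(b) If $\sum_t\gamma_t^q<\infty$ for some $q<\infty$, then, with probability one,
$$\gamma_tW_t\to0\quad\Longrightarrow\quad\sup_k\|\bar Y^{t,k}-\mathcal E(X)\|\to0.$$

(c) If $\mathbf G_i>0$ for all $i$, then, with probability one,
$$\|\bar Y^t-\mathcal E(X)\|\to0\quad\Longrightarrow\quad\gamma_tW_t\to0.$$

(d) Let $\gamma_t=ct^{-a}$ with $0<a\le1$, and let $0\le r<a$. Then (c) remains true with "$\to0$" replaced by "$=o(t^{-r})$" on both sides. So does (b), provided that $r<a(1-1/p)$ with $p$ as in (14), and that $c\ge1/\alpha$ if $a=1$.

*Proof:* See Appendices B to D. ■

The next theorem gives the sharp form of the spectral condition.

*Theorem 2:* Let the closed loop be MSS and $\lambda\in[0,1]$, and consider stepsizes with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.

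(a) If $\lambda^2\mathcal H$ is power bounded, then $\bar Y^t\to\mathcal E(X)$ almost surely for all such stepsizes and all admissible episodes.

(b) For $\beta$-episodes, it suffices that $\beta\lambda^2\mathcal H$ be power bounded. If it is not, and $\mathbf G_i>0$ for all $i$, then there is a nonincreasing sequence of such stepsizes for which $\mathbb P(\bar Y^t\to\mathcal E(X))=0$.

*Proof:* See Appendix E. ■

*Theorem 3:* Let the closed loop be MSS, $\lambda\in[0,1]$, and $\mathbf G_i>0$ for all $i$. Use $\beta$-episodes and $\gamma_t=ct^{-a}$ with $0<a\le1$. Then $\mathbb P(\bar Y^t\to\mathcal E(X))$ equals one if $a\kappa_\beta>1$, and zero otherwise.

Suppose further that $a\kappa_\beta>1$, that $c\ge1/\alpha$ if $a=1$, and that $X_j\ne\mathcal E_i(X)$ for some $i,j$ with $p_{ij}>0$. Then, almost surely,
$$\limsup_{t\to\infty}\frac{\log\|\bar Y^t-\mathcal E(X)\|}{\log t}=-\min\Big\{\frac a2,\ a-\frac1{\kappa_\beta}\Big\}.\tag{15}$$

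*Proof:* See Appendix F. ■

*Remark 1:* Under (7) and (11), Theorem 2(a) contains the theorem of [6], and it needs no hypothesis on the tails of $N_t$. The three theorems also hold for the offline recursion, which evaluates all temporal differences of episode $t$ at the estimate held when that episode begins. The proofs are the same, with zero remainder in (18).

*Remark 2:* Theorem 1 yields a safeguard that requires no knowledge of $P$. Draw $\theta_t^0$ from a fixed law with full support, and end the episode before its load would exceed a fixed bound $\bar W\ge1$. Then (b) gives almost sure convergence for every $\lambda$. Under the stepsize conditions of (d), taking $p=2$ gives error $o(t^{-r})$ for all $r<a/2$. Keeping traces bounded by a history-dependent rule is an idea from off-policy learning [17].

## IV. Example: Scalar Plants with Unstable Modes

Consider the scalar closed loop
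$$\mathbf A_1=\sqrt3,\quad\mathbf A_2=0,\quad\mathbf G_i=1,\quad P=\begin{bmatrix}1/4&3/4\\1&0\end{bmatrix}.$$
Here $m_k(p)=4(3^p/4)^k$ for $k\ge1$. The system is MSS and $r_\sigma(\mathcal H)=9/4$, so [6] covers $\lambda<2/3$. For $\lambda>1/3$,
$$\kappa_\beta=\frac{\log(4/\beta)}{\log(3\lambda)}.$$

Take $\lambda=1$ and $\beta=1/2$. Stepsizes $t^{-a}$ give almost sure convergence exactly when $a>\log3/\log8\approx0.528$. With $a=0.52$, the stepsizes are square summable and the lengths have exponential tails. The estimates then converge to $\mathcal E(X)$ in probability, but on almost no sample path.

For the same $\lambda$ and $\beta$, start from zero. With probability proportional to $8^{-k}$, the first episode consists of exactly $k$ transitions from mode 1 to itself. The resulting estimate $y$ for that mode satisfies
$$1+2y=\prod_{l<k}(1+2\gamma_13^l).$$
The logarithm of this product grows like $k^2$. So after a single episode, the estimate has no finite moment of any positive order.

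Now take $\lambda=2/3$ and $\beta=1$. By Lemma 2(b) and Theorem 2, all square summable stepsizes satisfying (10) give almost sure convergence. Compare this with
$$\mathbf A_1=\mathbf A_2=\sqrt3,\quad\mathbf A_3=0,\quad\mathbf G_i=1,\quad P=\begin{bmatrix}1/4&3/4&0\\0&1/4&3/4\\1&0&0\end{bmatrix}.$$
Here $\mathbb E_1|\Phi_k|^{2p}=(1+3k)(3^p/4)^k$, and the function $\varrho$ is the same as before. However, $\lambda^2\mathcal H$ is not power bounded, so some square summable stepsizes fail. Neither $r_\sigma(\mathcal H)$ nor $\kappa_\beta$ therefore determines the set of successful stepsizes.

## V. Example: Products Started at Time Zero

Let $p_{12}=p_{21}=1$, $\mathbf A_1=0$, $\mathbf A_2=\operatorname{diag}(2,-2)$ and $\mathbf G_i=I$. Use $N_t=2$, independent uniform initial modes, and $\gamma_t=1/(t+1)$. The system is MSS and $\mathcal H^2=0$, so the hypotheses of [6] hold for every $\lambda$.

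Suppose that $\Upsilon_i^{t,k}$ is replaced by $\mathbf A_{\theta_t^k}\cdots\mathbf A_{\theta_t^1}$ for both modes. An episode that starts in mode 2 multiplies the off-diagonal entry of $\bar Y_2$ by $1-\gamma_t$. An episode that starts in mode 1 adds $\gamma_t\mathbf A_2'(I-\bar Y_2)\mathbf A_2$ to $\bar Y_2$, which multiplies that entry by $1+4\gamma_t$.

The logarithms of these factors are independent, with means $\frac32\gamma_t+O(\gamma_t^2)$ and summable variances. Hence the entry diverges almost surely unless it is initially zero. With (7), the same example converges by Theorem 2(a).

## VI. Concluding remarks

For admissible episodes, mean square stability is the only property of the plant that online TD(λ) needs in order to converge in probability. Under the further assumptions of Theorem 1, pathwise convergence fails only through individual episodes whose load is too large for their stepsize. The learner can observe these episodes and cut them short.

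Like the theorem of [6], our results concern the evaluation of a fixed controller and make no claim about the outer policy iteration. We leave open the converse statements for singular costs, and an exact almost sure criterion for stepsizes with no summable power.

## Appendix

Below, $K$ denotes a finite deterministic constant that may change from line to line. We use the inequalities of Doob and Burkholder, and the following standard facts [18].

- For martingale differences $d_s$ and $1<p\le2$, we have $\mathbb E\max_t|\sum_{s\le t}d_s|^p\le K\sum_s\mathbb E|d_s|^p$. This also holds conditionally.
- For events $O_t\in\mathfrak F_{t+1}$, almost surely $O_t$ occurs infinitely often if and only if $\sum_t\mathbb P(O_t\mid\mathfrak F_t)=\infty$.
- A martingale transform converges almost surely on the event that its conditional variances are summable.

### A. Proof of Lemma 2

(a) The sequence $c_k(p)=\max_i\mathbb E_iw_k^p=\beta^k\lambda^{kp}m_k(p)$ is submultiplicative. Hence $\beta\lambda^p\varrho(p)<1$ if and only if $c_k(p)<1$ for some $k$, and in that case $c_k(p)$ decays geometrically.

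The set of such $p\ge1$ contains $1$. It is an interval by Jensen's inequality, and it is relatively open by continuity of each $c_k$. So it equals $[1,\kappa_\beta)$. On this set, Minkowski's inequality gives $\mathbb E_iW^p<\infty$. Conversely, $\sum_kw_k^p\le W^p$, so finiteness of all $\mathbb E_iW^p$ forces $c_k(p)\to0$.

(b) Let $h_k=\sum_i\mathbb E_i\|\mathbf A_{\theta^{k-1}}\cdots\mathbf A_{\theta^0}\|_F^4$, with the Frobenius norm. Iterating (3) gives $h_k=\sum_j\operatorname{tr}(\mathcal H^k(I,\dots,I))_j$ and $\|\mathcal H^k\|\le Kh_k$. Thus $h_k$ and $\|\mathcal H^k\|$ agree up to constant factors. Also $m_k(2)\le h_k$ and $h_{k+1}\le Km_k(2)$. This proves $\varrho(2)=r_\sigma(\mathcal H)$ and (i)⇔(ii).

*(iii)⇒(ii).* With $b=2+\max_i\|\mathbf A_i\|^2$ we have $\sum_{k\le n}w_k\le b^n$. Therefore
$$\sum_{k\le n}c_k(2)\le\sum_i\mathbb E_i\min(W,b^n)^2\le K(n+1).$$
Submultiplicativity gives $\sqrt{c_n(2)}\le\frac12(c_k(2)+c_{n-k}(2))$. Averaging over $0\le k\le n$ proves (ii).

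*(ii)⇒(iii).* Let $\mathfrak G_k$ be generated by $\theta^0,\dots,\theta^k$ and the events $\{\zeta\le l\}$, $l\le k$. We first prove the following claim.

*Claim.* Let $v_k\ge0$ be adapted, with $\mathbb E[\sum_{l\ge k}v_l\mid\mathfrak G_k]\le Kv_k$ and $\mathbb P(\sup_kv_k>x)\le Kx^{-2}$ for all $x>0$. Then $\Sigma=\sum_kv_k$ satisfies $\sup_xx^2\mathbb P(\Sigma>x)<\infty$.

Let $\sigma_x$ be the first $k$ with $\sum_{l\le k}v_l>x$. Then
$$x\,\mathbb P(\Sigma>2x)\le\mathbb E\Big[\sum_{l\ge\sigma_x}v_l;\ \sigma_x<\infty\Big]\le K\,\mathbb E[\sup_kv_k;\ \Sigma>x]\le K\sqrt{\mathbb P(\Sigma>x)}.$$
The last step integrates $\min\{\mathbb P(\Sigma>x),Ks^{-2}\}$ over $s>0$. So $f(x)=x^2\mathbb P(\Sigma>x)$ satisfies $f(2x)\le K\sqrt{f(x)}$. Since $f\le1$ on $(0,1]$, it is bounded, which proves the claim.

Now put $y_k=\lambda^{k/2}\mathbf 1\{k<\zeta\}\Phi_ky_0$. The pair $(\theta^k,y_k)$ is a Markov chain, and we write $\mathbb E_{j,y}$ when it starts at $(j,y)$. By (ii),
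$$\nu_j(y)=\limsup_k(\mathbb E_{j,y}\|y_k\|^4)^{1/4}$$
is a finite seminorm. Let $U_j$ be its kernel. Then $\nu_j(y)$ and $\operatorname{dist}(y,U_j)$ agree up to constant factors. Conditioning on the first step shows that $y_0\in U_{\theta^0}$ implies $y_1\in U_{\theta^1}$ almost surely. It also shows that $\nu_j(y)^4\le\mathbb E_{j,y}\nu_{\theta^1}(y_1)^4$.

Fix the initial mode and a unit vector $y_0$, and let $v_k=\nu_{\theta^k}(y_k)^2$. Then $v_k^2$ is a submartingale with bounded expectations, so $\mathbb P(\sup_kv_k>x)\le Kx^{-2}$. By the invariance of the $U_j$, only the component of $y_k$ orthogonal to $U_{\theta^k}$ affects $v_l$ for $l\ge k$. Hence $\mathbb E[v_l\mid\mathfrak G_k]\le Kc_{l-k}(1)v_k$. The claim gives $\mathbb P(\Sigma>x)\le Kx^{-2}$.

It remains to recover $\|y_k\|$ from $v_k$. The norm of the random map $y_0\mapsto y_\ell$, restricted to $U_j$, tends to zero in $L^4(\mathbb P_j)$ as $\ell\to\infty$. For fixed $\ell$ it takes finitely many values. We can therefore fix $\ell\ge1$, and then $q>2$, so that $\mathbb E_{j,y}\|y_\ell\|^{2q}\le4^{-q}\|y\|^{2q}$ for all $j$ and $y\in U_j$. Splitting a general $y$ along $U_j\oplus U_j^\perp$ gives
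$$\mathbb E_{j,y}\|y_\ell\|^{2q}\le\tfrac12\|y\|^{2q}+K\nu_j(y)^{2q}.$$
Thus the finite numbers $f_k=\mathbb E[\|y_k\|^{2q};k<\sigma_x]$ satisfy $f_{k+\ell}\le\frac12f_k+K\mathbb E[v_k^q;k<\sigma_x]$. Summing over $k$, for $x\ge1$,
$$\sum_kf_k\le K+K\,\mathbb E\min(\Sigma,x)^q\le Kx^{q-2}.$$
Consequently,
$$\mathbb P(\sup_k\|y_k\|^2>x)\le\mathbb P(\Sigma>x)+x^{-q}\sum_kf_k\le Kx^{-2}.$$
Letting $y_0$ run through an orthonormal basis gives the same bound for $\sup_kw_k$. The claim, applied to $w_k$, yields (iii). ■

### B. One episode

Put $Y^*=\mathcal E(X)$, $Z^{t,k}=\bar Y^{t,k}-Y^*$ and $Z^t=Z^{t,0}$. On $N$-sequences we use the norm
$$|Z|=\min\{s\ge0:\ -sV\le Z\le sV\},$$
which is equivalent to $\|\cdot\|$. With $Q_i^{t,k}(Z)=(\Upsilon_i^{t,k})'Z_{\theta_t^k}\Upsilon_i^{t,k}$, define
$$\Xi_{t,i}=\sum_ke_i^{t,k}\mathcal D_i^{t,k}(Y^*),\qquad\Lambda_{t,i}(Z)=\sum_ke_i^{t,k}\big(Q_i^{t,k+1}(Z)-Q_i^{t,k}(Z)\big).$$
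These series converge absolutely, with $|\Xi_t|\le KW_t$ and $|\Lambda_t(Z)|\le KW_t|Z|$.

By (9), there is a constant $L$ with $|Z^{t,k+1}-Z^{t,k}|\le L\gamma_tw^{t,k}(1+|Z^{t,k}|)$. Induction on $k$ gives
$$\sum_k|Z^{t,k+1}-Z^{t,k}|\le(\exp H_t-1)(1+|Z^t|),\tag{16}$$
where
$$H_t=\sum_k\log(1+L\gamma_tw^{t,k})\le L\gamma_tW_t.\tag{17}$$
In particular, the limit in (9) exists. Replacing $Z^{t,k}$ by $Z^t$ in each update, and bounding the difference by (16), we obtain
$$Z^{t+1}=Z^t+\gamma_t\big(\Xi_t+\Lambda_t(Z^t)\big)+R_t,\tag{18}$$
where $|R_t|\le K(\gamma_tW_t)^2(1+|Z^t|)$ whenever $\gamma_tW_t\le1$. On that event it follows that
$$|Z^{t+1}-Z^t-\gamma_t\Xi_t|\le K\gamma_tW_t\big(|Z^t|+\gamma_tW_t\big).\tag{19}$$

*Lemma 3:* Assume MSS and admissible episodes, and let $\bar\Lambda_t=\mathbb E[\Lambda_t\mid\mathfrak F_t]$.

(a) $\mathbb E[\Xi_t\mid\mathfrak F_t]=0$.

(b) $|Z+\gamma\bar\Lambda_t(Z)|\le(1-\alpha\gamma)|Z|$ for all $Z$ and $0\le\gamma\le1$.

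(c) If all $\mathbf G_i>0$, then $|\Xi_t|\ge c_*W_t-K$ for a constant $c_*>0$.

(d) There is a constant $K_0$ such that, for all $t$ and $x\ge1$,
$$\mathbb P(x<W_t\le K_0x\mid\mathfrak F_t)\ge\tfrac12\mathbb P(W_t>x\mid\mathfrak F_t).$$

*Proof:* (a) By (2), the middle factor of $\mathcal D_i^{t,k}(Y^*)$ is $X_{\theta_t^{k+1}}-\mathcal E_{\theta_t^k}(X)$, which has mean zero given $\mathfrak F_{t,k}$. Both $e_i^{t,k}$ and $\Upsilon_i^{t,k}$ are $\mathfrak F_{t,k}$-measurable. By (14) we may sum over $k$.

(b) Summation by parts gives
$$\Lambda_{t,i}(Z)=-\mathbf 1\{k_i^t<N_t\}Z_i+\sum_{k\ge k_i^t}(e_i^{t,k}-e_i^{t,k+1})Q_i^{t,k+1}(Z).\tag{20}$$
The boundary term vanishes because $W_t<\infty$. The coefficients in the sum are nonnegative, so $I+\gamma\Lambda_t$ preserves the semidefinite order for $\gamma\le1$. Hence so does $I+\gamma\bar\Lambda_t$. By (4) and (11),
$$\bar\Lambda_{t,i}(V)=-\mathbb E\Big[\sum_ke_i^{t,k}(\Upsilon_i^{t,k})'\Upsilon_i^{t,k}\,\Big|\,\mathfrak F_t\Big]\le-\mu I\le-\alpha V_i.$$
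Now apply $I+\gamma\bar\Lambda_t$ to the inequalities $-|Z|V\le Z\le|Z|V$.

(c) Since $Y^*\ge0$, (20) gives $\Lambda_{t,i}(Y^*)\ge-Y_i^*$. Hence
$$\Xi_{t,i}\ge\sum_ke_i^{t,k}(\Upsilon_i^{t,k})'\mathbf G_{\theta_t^{k+1}}\Upsilon_i^{t,k}-Y_i^*.$$
Take traces and sum over $i$.

(d) Let $\sigma$ be the first $k$ with $\sum_{l\le k}w^{t,l}>x$. Then $\sigma\ge1$ and $\{\sigma<\infty\}=\{W_t>x\}$. At most one mode is first visited at each step, so $w^{t,k+1}\le Kw^{t,k}+1$. Hence $w^{t,\sigma}\le Kx$.

Given $\mathfrak F_{t,\sigma}$, the modes already visited contribute at most $w^{t,\sigma}\sum_lm_l(1)$ to the expectation of $\sum_{k\ge\sigma}w^{t,k}$. Each other mode contributes at most $\sum_lm_l(1)$. Therefore $\mathbb E[W_t\mid\mathfrak F_{t,\sigma}]\le Kx$ on $\{\sigma<\infty\}$, and Markov's inequality finishes the proof. ■

### C. Blocks of episodes

Choose $t_0$ with $\gamma_t\le1$ for $t\ge t_0$. Divide the later episodes into deterministic blocks $I_j=[t_j,t_{j+1})$ such that $\Gamma_j=\sum_{t\in I_j}\gamma_t\in[1,2]$. For $t\in I_j$, put
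$$\xi_t=\Xi_t+(\Lambda_t-\bar\Lambda_t)(Z^t),\qquad g_t=1+\max_{t_j\le s\le t}|Z^s|.$$
Then $\xi_t/g_t$ has mean zero given $\mathfrak F_t$, and its norm is at most $KW_t$. Define
$$\epsilon_j=\max_{t\in I_j}\Big|\sum_{s=t_j}^t\gamma_s\xi_s/g_s\Big|+\sum_{t\in I_j}(\gamma_tW_t)^2.$$

*Lemma 4:* There is a constant $\bar\epsilon>0$ such that, if $\epsilon_j\le\bar\epsilon$, then for $t_j\le t\le t_{j+1}$,
$$|Z^t|\le\exp\Big(-\alpha\sum_{s=t_j}^{t-1}\gamma_s\Big)|Z^{t_j}|+K\epsilon_j(1+|Z^{t_j}|).\tag{21}$$

*Proof:* Take $\bar\epsilon\le1$, so that the bound on $R_t$ applies throughout the block. Let $g=1+\max_{t_j\le t\le t_{j+1}}|Z^t|$ and $M_t=\sum_{s=t_j}^{t-1}(\gamma_s\xi_s+R_s)$. Since $g_s$ is nondecreasing on the block, summation by parts gives $|M_t|\le K\epsilon_jg$. By (18),
$$Z^{t+1}-M_{t+1}=(I+\gamma_t\bar\Lambda_t)(Z^t-M_t)+\gamma_t\bar\Lambda_t(M_t).$$
Lemma 3(b) applies to the first term and also gives $|\bar\Lambda_t(M_t)|\le2|M_t|$. Iterating yields (21) with $g$ in place of $1+|Z^{t_j}|$. In particular $g\le1+|Z^{t_j}|+K\epsilon_jg$, so $g\le2(1+|Z^{t_j}|)$ when $\bar\epsilon$ is small. ■

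*Lemma 5:* Let $1<p\le2$. Let $\delta_t>0$ be deterministic and nonincreasing, with $\sum_t\gamma_t(\gamma_t^{p-1}\delta_t^{-p})^m<\infty$ for some integer $m\ge1$. Let $\eta_t$ be real and $\mathfrak F_{t+1}$-measurable, with $\mathbb E[\eta_t\mid\mathfrak F_t]=0$ and $\mathbb E[|\eta_t|^p\mid\mathfrak F_t]\le K$. Then, almost surely on the event $\{\gamma_t\eta_t=o(\delta_t)\}$,
$$\max_{t\in I_j}\Big|\sum_{s=t_j}^t\gamma_s\eta_s\Big|=o(\delta_{t_j}).$$

*Proof:* Fix $\varepsilon>0$. Follow the partial sums in block $j$, starting from zero. Place a mark each time the sum has moved by more than $\varepsilon\delta_{t_j}$ since the previous mark or the start. Conditionally on the past at the start or at a mark, the probability of a further mark is at most
$$b_j=K\varepsilon^{-p}\sum_{t\in I_j}\gamma_t^p\delta_t^{-p}.$$
So $m$ marks occur with probability at most $b_j^m$. By Jensen's inequality and $\Gamma_j\le2$,
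$$b_j^m\le K\varepsilon^{-pm}\sum_{t\in I_j}\gamma_t(\gamma_t^{p-1}\delta_t^{-p})^m,$$
which is summable in $j$. Almost surely, all late blocks therefore have fewer than $m$ marks.

On the stated event, all increments in late blocks are at most $\varepsilon\delta_{t_j}$ in modulus. The partial sums are then at most $2m\varepsilon\delta_{t_j}$. Since $m$ does not depend on $\varepsilon$, we conclude by letting $\varepsilon\to0$ through the rationals. ■

### D. Proof of Theorem 1

*Part (a).* By (14), the martingale inequality, and $(\sum(\gamma_tW_t)^2)^{p/2}\le\sum(\gamma_tW_t)^p$, for every $\varepsilon>0$ there is a constant $K_\varepsilon$ with
$$\mathbb P(\epsilon_j>\varepsilon\mid\mathfrak F_{t_j})\le K_\varepsilon\sum_{t\in I_j}\gamma_t^p\to0.\tag{22}$$
We first show that $\ell_j=\log(1+|Z^{t_j}|)$ is a tight sequence.

By (16), $\ell_{j+1}\le\ell_j+\bar H_j$, where $\bar H_j=\sum_{t\in I_j}H_t$. For $m=1,\dots,4$, the bound $\log(1+x)\le mx^{1/m}$ and Minkowski's inequality give
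$$\mathbb E[H_t^m\mid\mathfrak F_t]^{1/m}\le K\gamma_t^{1/m}\sum_lm_l(1)^{1/m}\le K\gamma_t^{1/m}.$$
Here the terms of mode $i$ are indexed by $l=k-k_i^t$. Expanding $\bar H_j^4$ and conditioning successively, we get $\mathbb E[\bar H_j^4\mid\mathfrak F_{t_j}]\le K$.

By (21), there is $\varepsilon_1>0$ such that $\epsilon_j\le\varepsilon_1$ implies $e^{\ell_{j+1}}\le e^{\ell_j-\alpha/2}+1$. Hence, for a large constant $J$,
$$\ell_{j+1}\le\max(\ell_j,J)+d_j,\qquad d_j=-\tfrac\alpha4+\big(\bar H_j+\tfrac\alpha4\big)\mathbf 1\{\epsilon_j>\varepsilon_1\}.$$
The $d_j$ have bounded fourth moments. By (22) and the Cauchy–Schwarz inequality, $\mathbb E[d_j\mid\mathfrak F_{t_j}]\le-\alpha/8$ for all $j$ from some deterministic $j_0$ on. Iteration gives
$$\ell_n\le\max(\ell_{j_0},J)+\max_{j_0\le j<n}\sum_{l=j}^{n-1}d_l.$$
By Burkholder's inequality for the centered sums and a union bound, the last maximum exceeds $y>0$ with probability at most
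$$\sum_{s\ge1}\frac{Ks^2}{(y+\alpha s/8)^4}\le\frac Ky.$$
This proves tightness.

Tightness, (21) and (22) give $|Z^{t_{j+1}}|\le e^{-\alpha}|Z^{t_j}|+o_{\mathbb P}(1)$ and $\max_{t\in I_j}|Z^t|\le|Z^{t_j}|+o_{\mathbb P}(1)$. For each fixed $n$, therefore,
$$\max_{t\in I_j}|Z^t|\le e^{-\alpha n}|Z^{t_{j-n}}|+o_{\mathbb P}(1).$$
Let $j\to\infty$ and then $n\to\infty$, using tightness again.

*Part (b) and its version in (d).* Take $\delta_t=1$ for (b) and $\delta_t=t^{-r}$ for (d). In both cases the summability condition of Lemma 5 holds for large $m$. Also $\delta_t/\delta_{t+1}\le e^{\alpha\gamma_t/2}$ for large $t$. For (d) this follows from $(1+1/t)^r\le e^{1/(2t)}$ and the condition on $c$.

Work on the event $\{\gamma_tW_t=o(\delta_t)\}$. Lemma 5, applied to the entries of $\xi_t/g_t$, shows that the first term of $\epsilon_j$ is $o(\delta_{t_j})$. Applied to $W_t-\mathbb E[W_t\mid\mathfrak F_t]$, whose modulus is at most $KW_t$, it shows that $\sum_{t\in I_j}\gamma_tW_t$ is bounded in $j$. So the second term of $\epsilon_j$ is also $o(\delta_{t_j})$.

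Since $\delta_{t_j}/\delta_{t_{j+1}}\le e^{\alpha\Gamma_j/2}\le e$ for large $j$, (21) gives
$$\frac{|Z^{t_{j+1}}|}{\delta_{t_{j+1}}}\le\big(e^{-\alpha/2}+o(1)\big)\frac{|Z^{t_j}|}{\delta_{t_j}}+o(1).$$
Thus $|Z^{t_j}|=o(\delta_{t_j})$. Then (21) gives $|Z^t|=o(\delta_t)$, and (16)–(17) give $\sup_k|Z^{t,k}|=o(\delta_t)$.

*Part (c) and its version in (d).* With the same $\delta_t$, we have $\delta_t/\gamma_t\to\infty$. By Lemma 3(d) and the conditional Borel–Cantelli lemma, the following holds almost surely for all rational $\varepsilon>0$: if $\gamma_tW_t>\varepsilon\delta_t$ infinitely often, then
$$\varepsilon\delta_t<\gamma_tW_t\le K_0\varepsilon\delta_t\quad\text{infinitely often}.\tag{23}$$

Suppose that $|Z^t|=o(\delta_t)$ but $\gamma_tW_t\ne o(\delta_t)$. Then (23) holds for all small rational $\varepsilon$, and we may assume $K_0\varepsilon\le1$. Along the episodes in (23), $W_t\to\infty$, and (19) and Lemma 3(c) give
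$$|Z^{t+1}-Z^t|\ge\gamma_tW_t\big(c_*-K/W_t-K|Z^t|-KK_0\varepsilon\big).$$
The constants do not depend on $\varepsilon$. For small $\varepsilon$, the right side eventually exceeds $c_*\varepsilon\delta_t/2$. This contradicts $|Z^t|=o(\delta_t)$. ■

### E. Proof of Theorem 2

Under either power boundedness assumption, Lemma 2(b) and (13) give $\mathbb P(\gamma_tW_t>\varepsilon)\le K\gamma_t^2/\varepsilon^2$. Hence $\gamma_tW_t\to0$ almost surely, and Theorem 1(b) applies.

Suppose that $\beta\lambda^2\mathcal H$ is not power bounded. By Lemma 2(b), there are $x_j\uparrow\infty$ with $x_j^2\Psi_\beta(x_j)\ge2^j$. For $j=1,2,\dots$ in turn, use the stepsize $1/x_j$ for $\lceil1/\Psi_\beta(x_j)\rceil$ consecutive episodes.

Then $\sum\gamma_t^2\le\sum_j2^{1-j}<\infty$. Markov's inequality bounds $x\Psi_\beta(x)$, so $\sum\gamma_t=\infty$. By (13), each group of episodes contributes at least $\mu$ to $\sum_t\mathbb P(\gamma_tW_t>1)$. The $W_t$ are independent, so $\gamma_tW_t>1$ infinitely often, almost surely. Theorem 1(c) completes the proof. ■

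### F. Proof of Theorem 3

Write $\kappa=\kappa_\beta$. The $W_t$ are independent and identically distributed. By (13), Lemma 2(a) and the Borel–Cantelli lemmas, for $0<s\le1$,
$$\mathbb P\big(W_t=o(t^s)\big)=\begin{cases}1,&s\kappa>1,\\0,&s\kappa\le1.\end{cases}\tag{24}$$
Taking $s=a$ and using Theorem 1(b) and (c) proves the first assertion.

*Upper bound in (15).* Let $0\le r<\min\{a/2,a-1/\kappa\}$. There is $p\in(1,2]$ with $p<\kappa$ and $r<a(1-1/p)$. Indeed, take $p=2$ if $\kappa>2$. Otherwise take $p$ close to $\kappa$ and use $a(1-1/\kappa)\ge a-1/\kappa$. By (24), $\gamma_tW_t=o(t^{-r})$, and Theorem 1(d) gives $|Z^t|=o(t^{-r})$.

*Lower bound in (15).* If $\kappa<\infty$, take $r=a-1/\kappa$. By (24) and the converse in Theorem 1(d), almost surely $|Z^t|\ne o(t^{-r})$. This settles the case $a-1/\kappa\le a/2$.

In the remaining case $\kappa>2/a\ge2$, so $\mathbb EW_t^2<\infty$. Fix $r\in(a/2,a)$. It suffices to show that the event $O=\{|Z^t|=O(t^{-r})\}$ is null.

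Choose $i,j$ and a vector $v$ with $p_{ij}>0$ and $v'(X_j-\mathcal E_i(X))v\ne0$. The variables $\eta_t=v'\Xi_{t,i}v$ are independent and identically distributed, centered, and square integrable. Each is the $L^1$ limit of a martingale whose first increment is nonzero with positive probability. Hence $\mathbb E\eta_t^2>0$.

Put $\phi_t=v'Z_i^tv$, and define $\rho_t$ by $\phi_{t+1}=\phi_t+\gamma_t(\eta_t+\rho_t)$. Then
$$\frac{\phi_{t+1}^2-\phi_t^2}{\gamma_t^2}=(\eta_t+\rho_t)^2+\frac{2\phi_t\rho_t}{\gamma_t}+\frac{2\phi_t\eta_t}{\gamma_t}.\tag{25}$$
We average (25) over $t\le n$ on the event $O$. Since $\gamma_tW_t\to0$, (19) gives
$$\rho_t=o(W_t),\qquad\phi_t\rho_t/\gamma_t=O\big(t^{a-2r}W_t+t^{-r}W_t^2\big)=o(W_t^2).$$
By the strong law of large numbers, the average of the first two terms on the right of (25) tends to $\mathbb E\eta_1^2>0$.

Next, $2a-2r<1$ implies $\sum_t\phi_t^2/(t\gamma_t)^2<\infty$. So $\sum_t\phi_t\eta_t/(t\gamma_t)$ converges almost surely on $O$. By Kronecker's lemma, the average of the third term tends to zero.

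Finally, $\gamma_t^{-2}$ is increasing, so summation by parts bounds the average of the left side from above by
$$\frac{\phi_{n+1}^2}{n\gamma_n^2}=O(n^{2a-2r-1})\to0.$$
These limits are incompatible, so the event is null. ■
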